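# A Short Proof that the Honeycomb Inequalities Induce Facets of the Mixed General Routing Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corberán, Mejía and Sanchis proved that a Honeycomb inequality with no sequentially lifted coefficients induces a facet of the Mixed General Routing polyhedron, provided that its shrunk graph is 2-connected and the required links of its configuration are balanced. We give a short, self-contained proof of this theorem, validity included. The proof works on the original graph, and needs neither a lifting theorem nor the dimension or the equations of the polyhedron. Under the same two hypotheses, it extends to sequentially lifted arcs. An example on ten vertices shows that the conclusion can fail when an edge is lifted.

**Key Words:** Polyhedral Combinatorics, Facets, Mixed General Routing Problem, Honeycomb inequalities.

## 1 Introduction

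Many single-vehicle routing problems ask for a cheapest closed walk through prescribed parts of a network. In the *Mixed General Routing Problem* (MGRP), the network has both edges and arcs, and the prescribed parts may be vertices, edges or arcs. Its special cases include the Chinese and Rural Postman Problems and the Graphical Traveling Salesman Problem.

The Honeycomb inequalities are due to Corberán & Sanchis (1998), who worked with undirected graphs. The polyhedron of the mixed problem was studied by Corberán, Romero & Sanchis (2003). Corberán, Mejía & Sanchis (2005), cited below as CMS, then showed that the Honeycomb inequalities induce facets of it under a connectivity condition and a balance condition. This is their Theorem 2, and also Theorem 2 below.

The proof in CMS takes validity from the undirected case, and the affine hull of the polyhedron from the 2003 paper. It first establishes the facet property on a contracted graph. This requires a lemma on the row space of the equation system, three subcases for links whose ends are connected by edges, and an analysis of three kinds of cycles. A lifting theorem, whose proof is omitted there, then carries the result back to the original graph.

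Our proof uses none of these ingredients. Validity follows from a single exchange step. For the facet property, we treat the two directions of an edge separately, so that an equation of the face can be modified by an *arbitrary* vertex potential. We choose the potential at the outset, making the equation vanish inside the sets of the configuration and symmetric on its tree. Each coefficient off the tree is then read from one tour.

Several ideas are borrowed. The two kinds of tight semitours, and the way 2-connectivity is used, are those of CMS. Potentials, restricted to be constant along edges, appear in their Lemma 2. Our exchange step is related to the path replacements in their Theorem 3, which concerns a variant of the inequalities. Separating the directions of an edge is a standard device; see Corberán, Mota & Sanchis (2006) and Corberán, Plana & Sanchis (2008). As we recall, the latter paper also treats Honeycomb inequalities for the windy problem. That is a different polyhedron, and our detailed comparison is with CMS only.

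Section 2 fixes the notation and Section 3 gives two elementary tools. Section 4 contains the proof. Section 5, which is not needed for it, discusses sequential lifting.

## 2 Problem definition and notation

Let $G=(V,E,A)$ be a strongly connected mixed graph, some of whose *links* (edges and arcs) are *required*. As in CMS, all vertices and all edges are required. The *R-sets* are the vertex sets of the connected components of the graph formed by $V$ and the required links.

A *tour* is a closed walk that visits every vertex and traverses every required link. Let $x^R$ be the incidence vector of the required links. If $x+x^R$ counts how many times a tour traverses each link, then $x\in\mathbb Z_+^{E\cup A}$ is the *semitour* of that tour. We write $x(F)=\sum_{e\in F}x_e$.

A *step* is a link together with a direction in which it can be traversed. An arc gives one step and an edge gives two. A function on links is also regarded as a function on steps. Its value on a walk, or on a family of steps, is the sum of its values counted with multiplicity.

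A mixed graph is *balanced* if, for each vertex set $S$, the arcs leaving $S$ outnumber the arcs entering $S$ by at most the number of edges with exactly one end in $S$. We use the classical characterization of Eulerian mixed graphs (Ford & Fulkerson, 1962) in the following form: *the edges of a balanced mixed graph with all degrees even can be directed so that every vertex has equal in-degree and out-degree.*

## 3 MGRP Polyhedron

The polyhedron MGRP($G$) is the convex hull of the semitours. Given a valid inequality $cx\ge c_0$, we call a semitour with $cx=c_0$ *tight*, and likewise its tour. Suppose that some semitours are tight and some are not. By elementary linear algebra, the inequality induces a facet if and only if:

> **(F)** For every $f\in\mathbb R^{E\cup A}$ such that $fx$ is constant on the tight semitours, there is a number $\lambda$ such that $(f-\lambda c)x$ is constant on all semitours.

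Now let $V$ be partitioned into at least two *blocks*, each inducing a strongly connected subgraph. A link or step is *crossing* if its ends lie in different blocks. A family of crossing steps, with repetitions allowed, is *closed* if it enters each block as often as it leaves it.

**Lemma 1** *A family $X$ of crossing steps is the family of crossing steps of some tour if and only if it is closed, connects all the blocks (ignoring directions), and uses every required crossing link.*

**Proof:** Necessity is clear. Conversely, after shrinking the blocks, $X$ has a directed Euler circuit. Each time this circuit passes through a block, join the vertex of arrival to the vertex of departure by a walk inside the block that covers all its vertices and links. Such a walk exists by strong connectivity. ♦

## 4 Honeycomb inequalities

Partition $V$ into $K\ge3$ *classes* $A_1,\dots,A_K$, each a union of R-sets. Thus no required link joins two classes. Partition each class into one or more blocks.

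Let $T$ be a tree whose nodes are the blocks and whose edges join blocks of different classes. For each edge of $T$, the graph $G$ must have a non-required arc in each direction between the two blocks. We fix one such pair for each edge of $T$ and call them its *tree arcs*. These data form a *Honeycomb configuration* if:

- **H1)** Each block is incident with an even number of required crossing links.
- **H2)** Each block induces a strongly connected subgraph.
- **H3)** The required links connect the blocks of each class.
- **H4)** Distinct blocks of the same class are at distance at least 3 in $T$.

Condition H1 is equivalent to the parity condition on R-odd vertices in CMS. They also assume that the classes induce strongly connected subgraphs and that some class is split, which we shall not need.

The *shrunk graph* $Q$ is obtained from $T$ by identifying the blocks of each class. It is a connected loopless multigraph with $K$ nodes and the same edges as $T$. For a crossing link $e$, let $P_e$ be the edge set of the path of $T$ between the blocks containing its ends. There are three types of crossing links:

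- **I)** $P_e$ is a cycle of $Q$. We set $c_e=|P_e|-2$.
- **II)** $P_e$ is a path of $Q$. We set $c_e=|P_e|$. In particular, tree arcs have coefficient 1.
- **III)** $P_e$ is neither. These links are discussed in Section 5.

Here paths and cycles have no repeated nodes. Non-crossing links have $c_e=0$. The *Honeycomb inequality* is

$$cx\ \ge\ 2(K-1). \tag{1}$$

**Theorem 1** *Every semitour $x$ that vanishes on the links of type III satisfies (1).*

**Proof:** For each edge $t$ of $T$, let $y_t$ be the sum of $x_e$ over the links $e$ of type II with $t\in P_e$. Let $\mathcal Z$ be a list of cycles of $Q$ with $x_e$ copies of $P_e$ for each link $e$ of type I. Then:

1. $cx=y(T)+\sum_{Z\in\mathcal Z}(|Z|-2)$.
2. For each $t$, the number of cycles of $\mathcal Z$ through $t$ has the same parity as $y_t$.
3. The edges with $y_t>0$ connect all the nodes of $Q$.

Property 1 is the definition of $c$. For property 2, deleting $t$ from $T$ defines a cut of $G$, made of the links $e$ with $t\in P_e$. The tour crosses this cut an even number of times, and by H1 the cut contains an even number of required links. So $x$ has an even sum on it. Property 3 holds because the tour visits all the classes and can change class only along non-required links of type II.

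Suppose that some $y_t$ is odd. By property 2, some $Z\in\mathcal Z$ contains $t$. Remove $Z$ from the list, subtract 1 from $y_t$, and add 1 to $y$ on the other edges of $Z$. This increases $y(T)$ by $|Z|-2$ and changes the parity of $y$ exactly on $Z$, so properties 1 and 2 are preserved. Property 3 is preserved because $Z\setminus\{t\}$ joins the ends of $t$.

The list gets shorter each time, so eventually every $y_t$ is even. By property 3, at least $K-1$ of them are positive. Hence $cx\ge y(T)\ge2(K-1)$. ♦

We now prove the theorem of CMS. The absence of links of type III is the standing assumption under which they state and prove it.

**Theorem 2** *For a Honeycomb configuration with no links of type III, inequality (1) induces a facet of MGRP($G$) if*

1. *the shrunk graph $Q$ is 2-connected, and*
2. *the required crossing links form a balanced graph on the blocks.*

**Proof:** The inequality is valid by Theorem 1.

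**a) Tight tours.** By H1 and hypothesis 2, the required crossing links can be directed to form a closed family $D$. Let $W$ be any closed family of crossing steps that connects the classes. By H3 and Lemma 1, $D+W$ is the family of crossing steps of a tour, whose semitour satisfies $cx=c(W)$. We call $W$ *tight* if $c(W)=2(K-1)$. The following families are tight.

- For a spanning tree $S$ of $Q$, let $W_S$ consist of both tree arcs of each edge of $S$.
- For a step $s$ on a link $e$ of type I or II, let $r$ be the number of classes met by $P_e$. Take $s$ and the tree arcs leading back along $P_e$. For both types, this costs $c_e+|P_e|=2(r-1)$. Connect the remaining classes with $K-r$ further edges of $Q$, taking both tree arcs of each. Call the result $W_s$.

Two copies of $W_S$ give a semitour that is not tight. It remains to check (F), so let $f$ be constant on the tight semitours, and hence on the tight tours.

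**b) Choice of a potential.** For $\pi:V\to\mathbb R$ and a step $s$ from $u$ to $v$ on a link $e$, put

$$f'(s)=f_e+\pi(u)-\pi(v).$$

Whatever $\pi$ is, $f'$ and $f$ agree on closed walks.

A closed walk inside a block can be inserted in a tight tour, which stays tight. So $f$ vanishes on such walks. Fix a root in each block, and let $\pi(v)$ be the value of $f$ on a walk from the root to $v$ inside the block. This does not depend on the walk, since by H2 all such walks can be closed by the same return walk. With this choice, $f'=0$ on every non-crossing step.

We may still add a constant to $\pi$ on each block. For an edge of $T$ at that block, this raises $f'$ on one tree arc and lowers it by the same amount on the other. Working outwards from a root of $T$, choose the constants so that the two tree arcs of each edge $t$ have a common value $w_t$.

On the tour built from $W$ in (a), $f$ now takes the value $f'(D)+f'(W)$. Therefore $f'(W)$ is the same for all tight $W$.

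**c) The tree arcs.** In particular, $f'(W_S)=2w(S)$ is the same for all spanning trees $S$ of $Q$. For each node $A_i$, the graph $Q-A_i$ has a spanning tree by hypothesis 1. Any edge at $A_i$ completes it to a spanning tree of $Q$, so all the edges at $A_i$ have the same weight. As $Q$ is connected, all the $w_t$ equal one number $\lambda$. Thus $f'(W)=2(K-1)\lambda$ for every tight $W$.

**d) The other steps.** The function $g=f'-\lambda c$ vanishes on non-crossing steps, on tree arcs and on tight families. For any other step $s$, the family $W_s$ consists of $s$ and tree arcs, so $g(s)=g(W_s)=0$.

Hence $g=0$, and $f-\lambda c$ vanishes on every closed walk. In particular, $(f-\lambda c)(x+x^R)=0$ for every semitour $x$, which proves (F). ♦

## 5 Lifted Honeycomb inequalities

CMS assign coefficients to links of type III by sequential lifting, and set these links aside on the grounds that lifting preserves facets. We show that Theorem 2 does extend to lifted arcs, but not to all lifted edges.

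Group the links of type III into *bundles*. A required link is a bundle by itself, and the non-required arcs from one given block to another form a single bundle. Order the bundles arbitrarily as $L_1,\dots,L_k$. For $h=1,\dots,k$, give the links of $L_h$ the coefficient

$$\max_x\ \frac{2(K-1)-\sum_{e\notin L_h\cup\dots\cup L_k}c_ex_e}{x(L_h)}, \tag{2}$$

where $x$ ranges over the semitours with $x(L_h)>0$ that vanish on all later bundles. This is the definition in CMS, which presupposes that the maxima exist. They state it with the blocks shrunk and each bundle merged into one link. By Lemma 1, this gives the same coefficients.

By Theorem 1 and induction on $h$, the resulting inequality (1) is valid. Moreover, a maximizer in (2) is tight, and by Lemma 1 the arcs of a bundle are interchangeable. Therefore:

> **(L)** For each $e\in L_h$, some tight semitour has $x_e>0$ and vanishes on the other links of $L_h\cup\dots\cup L_k$.

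**Theorem 3** *Assume hypotheses 1 and 2 of Theorem 2. The lifted inequality (1) induces a facet of MGRP($G$) if every link of type III is an arc. More generally, it suffices that the ends of each edge of type III be joined in $G$ by a path of edges not of type III.*

**Proof:** The semitours in the proof of Theorem 2 use no links of type III. So that proof still gives $g=0$ on all steps not of type III.

The values of $g$ on the two steps of an edge $uv$ differ by $2(\pi(u)-\pi(v))$. Hence $\pi(u)=\pi(v)$ for the edges not of type III, and then, by assumption, for all edges. So $g$ depends only on the link, and $g(x+x^R)=(f-\lambda c)(x+x^R)$ for every semitour $x$.

It follows that $gx$ is constant on the tight semitours. The constant is 0, as the semitour built from $W_S$ shows. By (L) and induction on $h$, $g$ vanishes on each $L_h$. Thus $g=0$, and (F) follows as before. ♦

**Example.** The condition on edges cannot be dropped. Let $V=\{0,\dots,9\}$, with the following links:

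- non-required arcs $(i,i+1)$ and $(i+1,i)$ for $0\le i\le8$;
- required arcs $(i,i+3)$ for $0\le i\le6$, and $(i+3,i)$ for $i=1,2,4,5$;
- a required edge $e$ joining 0 and 9.

Take the residue classes modulo 3 as classes, the single vertices as blocks, and the path $0,1,\dots,9$ as $T$. The required links form a closed family when $e$ is directed from 9 to 0, and $Q$ is a triangle with tripled edges. Conditions H1–H4 and both hypotheses of Theorem 2 hold. Every arc has coefficient 1, and $e$ is the only link of type III.

For a semitour $x$, let $\Delta(x)=\sum_{(u,v)\in A}(v-u)x_{uv}$. The total displacement along a tour is zero, one copy of the required arcs contributes 9 in all, and each traversal of $e$ contributes $\pm9$. So $\Delta(x)$ is a multiple of 9.

Suppose that $x(A)\le4$. The tour leaves each class, so $x$ contains at least three non-required arcs. Then $|\Delta(x)|\le6$, which forces $\Delta(x)=0$. Every arc has odd displacement, so $x(A)$ is even and must equal 4. Thus every semitour has $x(A)\ge4$, and equality implies $\Delta(x)=0$.

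Equality holds for the semitour $x^0$ made of $(0,1),(1,0),(1,2),(2,1)$ and two copies of $e$. So (2) gives $c_e=0$, and the lifted inequality is $x(A)\ge4$.

If it induced a facet, (F) would give $\Delta(x)=\lambda(x(A)-4)$ on all semitours. The semitour $2x^0$ forces $\lambda=0$. But the semitour made of $(0,1),(1,2),\dots,(8,9)$ and one copy of $e$ has $\Delta=9$, a contradiction.

## 6 Conclusions

The facet theorem of CMS for the standard Honeycomb inequalities follows from one exchange step, one choice of potential and two kinds of tight tours. Under its connectivity and balance hypotheses, the same argument covers sequentially lifted arcs, while lifted edges need an additional condition. We have not considered the Honeycomb$_{02}$ variant, which is the subject of separate theorems in CMS.
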